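# When Can the Cutting Planes Be Frozen? Nearly Tight Bounds for Nonconvex Polyhedral Approximation in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyhedral approximation methods for bilevel optimization replace the lower-level constraint by cutting planes, stop updating them at some iteration, and then seek a stationary point on the frozen polytope. We ask how many evaluations of the constraint must precede the freeze. We consider a fixed dimension $d\ge3$, a known Lipschitz and directionally differentiable objective, and an unknown convex Lipschitz constraint with an exact first-order oracle. Up to powers of $\log(1/\delta)$, obtaining a $\delta$-feasible, $\epsilon$-stationary point takes $\min\{\delta^{-(d-2)/2},\epsilon^{-(d-2)/d}\}$ evaluations deterministically and $\min\{\delta^{-(d-1)/4},\epsilon^{-(d-1)/(d+3)}\}$ with randomization. We prove both the upper and the lower bounds. In particular, the cost stops growing once $\epsilon$ falls below an explicit power of $\delta$. With randomization, exact stationarity costs about the square root of the worst-case number of cuts needed to approximate the feasible set.

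## 1 Introduction

A bilevel problem can be reduced to a single level by turning its lower-level (LL) problem into a constraint. The SPAM algorithm of Anonymous [2023] does this with an LL residual, which it assumes to be convex and approximates by cutting planes. The upper-level (UL) objective is nonconvex and composite. After absorbing the relaxation constant into the residual and restricting to a box, the problem is

$$\min F(z)\quad\text{s.t.}\quad z\in K=\{z\in Z: h(z)\le0\},\qquad Z=[0,1]^d. \tag{1}$$

Every cut needs an evaluation of $h$, and hence an LL solve. SPAM updates its cuts only until an iteration $T_1$, and its convergence theorem concerns the iterations after $T_1$. The theorem does not say how large $T_1$ must be for the resulting stationary point to be nearly feasible. This leads to our question: *how many evaluations of $h$ are needed before the polytope can be frozen?*

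**Major Contributions.** We determine this number up to logarithmic factors, jointly in the feasibility tolerance $\delta$ and the stationarity tolerance $\epsilon$. We assume that $d\ge3$ is fixed, that $F$ is known, Lipschitz and directionally differentiable, and that $h$ is convex and Lipschitz. Only evaluations of $h$ are counted.

| | Evaluations of $h$ | Cost stops growing at |
|---|---|---|
| Deterministic | $\min\{\delta^{-(d-2)/2},\ \epsilon^{-(d-2)/d}\}$ | $\epsilon=\delta^{d/2}$ |
| Randomized | $\min\{\delta^{-(d-1)/4},\ \epsilon^{-(d-1)/(d+3)}\}$ | $\epsilon=\delta^{(d+3)/4}$ |

1. We give a **T**rapping **P**olyhedral **A**pproximation **M**ethod (TPAM) that attains these bounds without any smoothness assumption. Below the threshold in the last column, it returns an exact local minimizer on the frozen polytope.
2. We prove matching lower bounds for all algorithms in this oracle model.
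3. We show that the costs $\delta^{-(d-2)/2}$ and $\delta^{-(d-1)/4}$ remain necessary for objectives with a 1-Lipschitz gradient, once $\epsilon$ is below a smaller explicit power of $\delta$.

## 2 Related Works

Cutting planes go back to Kelley [1960] and were applied to distributed bilevel problems by Jiao et al. [2023]. Approximating a whole convex body within $\delta$ takes $\Theta(\delta^{-(d-1)/2})$ halfspaces in the worst case (Dudley [1974], Bronshtein and Ivanov [1975]). Both of our $\delta$-exponents are smaller. For smooth nonconvex UL objectives, Jiang et al. [2023] use cuts to obtain a dimension-free bound that is quadratic in $1/\epsilon$. Our fixed-dimension bounds are sublinear in $1/\epsilon$ and stay finite at $\epsilon=0$.

The closest oracle model is that of Hamaguchi et al. [2026], where the objective is known and a convex set is accessed by projections. By perturbing a ball, they prove a deterministic $\Omega(\epsilon^{-2})$ bound for the normal-cone residual, in a dimension that grows with $1/\epsilon$.

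In fixed dimension, Bubeck and Mikulincer [2020] and Ou et al. [2026] study an unknown smooth objective on a known $D$-dimensional cube. The optimal exponents there are $2(D-1)/(D+1)$ deterministically for $D\ge4$, and $2D/(D+4)$ with randomization for $D\ge6$. With $D=d-1$ and gradient tolerance $\sqrt\epsilon$, these equal our $\epsilon$-exponents. Our upper bounds must handle arbitrary nonsmooth convex sets, our lower bounds hold from $d=3$, and the transition in $\delta$ has no counterpart there. We borrow cut-and-flow from the first paper and the exploration of low cells from the second.

Other ideas come from discrete local search: separators (Llewellyn et al. [1989]), sampling before descent (Aldous [1983]), and resampled hidden paths with a clock (Aaronson [2006], Zhang [2009]). Our random walk follows Häggström and Mossel [1998]. Gerbner et al. [2012] study the search for the end of a path in a grid. Because our objective is known, our paths must respect an acyclic orientation fixed in advance, so we use a multiscale graph in the spirit of Erdős et al. [1975]. Our cells resemble the ellipsoid covers of Abdelkader and Mount [2018].

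## 3 The TPAM Algorithm

**Problem formulation.** An oracle call at $z\in Z$ returns $h(z)$ and a fixed subgradient of norm at most one. Constants $c,C>0$ depend only on $d$. We put $\ell=\log(2/\delta)$, and $\tilde O$ hides powers of $\ell$. Define

$$K_0=\{z\in Z:h(z)\le\delta/2\},\qquad K_\rho=\{z\in\mathbb R^d:\operatorname{dist}(z,K_0)\le\rho\}.$$

**LL Constraint Estimation.** With $\tilde O(1)$ calls we can compute an approximate projection $y'\in K_0$ of a point $y$, together with an affine minorant $\lambda$ of $\operatorname{dist}(\cdot,K_0)$ that is almost tight at $y$. At the same cost we can estimate the universal barrier of $\Omega=\operatorname{int}K_\rho$,

$$\varphi(z)=\log\operatorname{vol}(\Omega-z)^\circ .$$

This gives an approximate gradient $g$ and a polyhedral norm $|\cdot|_z$ close to the Hessian norm $\|\cdot\|_z$.

**Polyhedral Approximation.** The routine $\mathrm{Section}(S,\beta,\gamma)$ works on a hyperplane section $S$ of a box. It minimizes $F$ over $P\cap S$, where $P$ is the current polytope. It stops if this set is empty or if the minimizer satisfies $|y-y'|<\beta+\gamma$. Otherwise it adds the cut $\lambda\le\beta$ to $P$ and repeats. All its cuts are valid for $K_\beta$.

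**Algorithm Design.** TPAM confines a solution to a small region without learning all of $K$. The deterministic version bisects boxes using Section. The randomized version samples from a family of cells shaped by the barrier. When $\epsilon$ is large, the search runs at a coarser resolution $\eta$, and a barrier descent routine, Descend, finishes the work. Put

$$\kappa=\tfrac{d-2}{2}\ \text{ (deterministic)},\qquad \kappa=\tfrac{d-1}{4}\ \text{ (randomized)}.$$

**Algorithm 1** TPAM

> **if** $\epsilon<\delta^{\kappa+1}$ **then**
> &emsp;search at resolution $\delta$ by bisection (B.1) or sampling (B.2);
> **else**
> &emsp;search at resolution $\eta\approx\epsilon^{1/(\kappa+1)}$ by bisection (B.3) or sampling (B.4), using Descend;
> **end if**
> **return** the frozen polytope and its stationary point.

## 4 Discussion

**Definition 1** *(Frozen solution)* A $(\delta,\epsilon)$-solution is a polytope $P$ with $K\subseteq P\subseteq Z$ and a point $z\in P$ such that

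$$h(z)\le\delta,\qquad F'(z;w-z)\ge-\epsilon\quad\text{for all }w\in P.$$

For smooth $F$, the second condition bounds the Frank–Wolfe gap on $P$.

**Assumption 1**

a) The dimension $d\ge3$ is fixed, $0<\delta\le1/2$, and $0\le\epsilon\le1$.

b) $h$ is convex and 1-Lipschitz on $Z$, and $K\neq\emptyset$.

c) $F$ is known, 1-Lipschitz and directionally differentiable. Computation that does not call the oracle is free.

**Theorem 1** *(Complexity of TPAM)* Under Assumption 1, both versions of TPAM always return a $(\delta,\epsilon)$-solution. They use

$$\tilde O\big(\min\{\delta^{-\kappa},\ \epsilon^{-\kappa/(\kappa+1)}\}\big)$$

oracle calls, in expectation for the randomized version. If $\epsilon<\delta^{\kappa+1}$, the returned point is a local minimizer of $F$ on $P$.

**Theorem 2** *(Lower bounds)* Let $\delta$ and $\epsilon$ be sufficiently small. A deterministic algorithm that finds a $(\delta,\epsilon)$-solution on all instances satisfying Assumption 1 needs

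$$c\min\{\delta^{-\kappa},\ \epsilon^{-\kappa/(\kappa+1)}\}$$

calls in the worst case. For randomized algorithms with success probability $2/3$, the same holds with the randomized $\kappa$ and an extra factor $\ell^{-2}$. If $F$ must also have a 1-Lipschitz gradient, both bounds hold with $\kappa+2$ in place of $\kappa+1$.

For a scheme that evaluates $h$ a bounded number of times per cut update, Theorem 2 bounds the worst-case number of updates before $T_1$ from below. Its instances are bilevel problems with the convex LL objective $\max\{h,0\}$. The theorem concerns general convex $h$, so it does not exclude faster methods that exploit the special form of the SPAM residual. Our $\epsilon$ also differs from the squared primal-dual metric used for SPAM. Both proofs are in the supplementary material.

## 5 Conclusion

Under Assumption 1, we determined up to logarithmic factors how many LL evaluations are needed before a polyhedral approximation can be frozen. The number grows sublinearly in $1/\epsilon$ and then saturates, and randomization lowers its exponent exactly when $d\ge4$. The results count oracle calls and make no claim about running time or communication. The full trade-off for objectives with a 1-Lipschitz gradient remains open.

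# Supplementary Material

## A The Subroutines

The function $\varphi$ is a $d$-self-concordant barrier (Lee and Yue [2021]). Write $t=\|y-z\|_z$ and $\omega(t)=t-\log(1+t)$. We use these standard facts (Nesterov [2004], Sections 4.1–4.2).

- **(S1)** If $t<1$, then $y\in\Omega$ and $(1-t)\|\cdot\|_z\le\|\cdot\|_y\le\|\cdot\|_z/(1-t)$.
- **(S2)** For $y\in\Omega$, the quantity $\varphi(y)-\varphi(z)-\langle\nabla\varphi(z),y-z\rangle$ is at least $\omega(t)$. It is at most $t^2$ if $t\le1/2$.
- **(S3)** $\|\nabla\varphi(z)\|_z^*\le\sqrt d$.

The *depth* of $z$ is its distance to $\partial\Omega$. Our sets have diameter $O(1)$, so $\|g\|_z^*\le C|g|$ and $-C\le\varphi\le C+d\log(1/\text{depth})$. Depth is concave, so (S1) gives $\text{depth}(y)\ge(1-t)\,\text{depth}(z)$.

Let $Y$ be uniform in $(\Omega-z)^\circ$. Then $\varphi(z+u)-\varphi(z)=\log\mathbb E(1-\langle Y,u\rangle)^{-d-1}$, and therefore

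$$\nabla\varphi=(d+1)\mathbb EY,\qquad\nabla^2\varphi=(d+1)(d+2)\mathbb EYY^\top-(d+1)^2\,\mathbb EY\,\mathbb EY^\top. \tag{2}$$

In particular, $|\nabla\varphi(z)|$ and $\|u\|_z/|u|$ are $O(1/\text{depth}(z))$.

**Lemma 1** *(Estimation)* Fix a large constant $k$ and a small constant $\gamma_0>0$. Each of the following can be computed deterministically with $\tilde O(1)$ calls.

a) A point $o$ of depth at least $c\delta$ in $K_0$.

b) For $|y|\le C$: a point $y'\in K_0$ and a 1-Lipschitz affine $\lambda\le\operatorname{dist}(\cdot,K_0)$ with $|y-y'|\le\lambda(y)+\delta^k$.

c) For $0\le\rho\le1$ and $z$ of depth at least $\delta^k$ in $K_\rho$: the value $\varphi(z)$ within $\gamma_0$, a vector $g$ with $\|g-\nabla\varphi(z)\|_z^*\le\gamma_0$, and a polyhedral norm with $\|\cdot\|_z\le|\cdot|_z\le\frac54\|\cdot\|_z$.

*Proof.* For a), minimize $h$ within $\delta/8$ by the center-of-gravity method and move $c\delta$ toward the center of $Z$.

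Since $K_0$ contains a ball of radius $c\delta$, the same method minimizes known $O(1)$-Lipschitz convex functions over $K_0$ to any accuracy $\delta^{O(1)}$ with $O(\ell)$ calls. This gives projections and the support function to such accuracy. For b), take $\lambda=0$ if $|y-y'|\le\delta^k$. Otherwise let $\nu=(y-y')/|y-y'|$, and let $\lambda$ be $\langle\nu,\cdot\rangle$ minus an upper estimate of the support function at $\nu$.

For c), the support function gives a weak membership oracle for $(\Omega-z)^\circ$, which lies between centered balls of radii $c$ and $\delta^{-k}$. By Grötschel et al. [1988, Chapter 4], $\tilde O(1)$ such queries yield linear coordinates in which this body has inradius and diameter $\Theta(1)$. In these coordinates the Hessian (2) has eigenvalues $\Theta(1)$. Testing a grid of small constant mesh estimates the volume and the first two moments to any constant accuracy. ∎

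**Lemma 2** *(Section)* If $\beta\geq 0$ and $\delta^{O(1)}\le\gamma\le1$, Section uses $\tilde O(\gamma^{-(d-2)/2})$ calls.

*Proof.* Use Lemma 1b) with error at most $\gamma/100$. Let $y_i$ be the points that are cut off, and put $e_i=\lambda_i(y_i)-\beta\ge0.99\gamma$. Let $g_i$ be the gradient of $\lambda_i$ within the hyperplane. For $i<j$ we have $\lambda_i(y_j)\le\beta$ and $\lambda_j(y_i)\le\operatorname{dist}(y_i,K_0)$. Hence

$$\langle g_i,y_j-y_i\rangle\le-e_i,\qquad\langle g_j,y_i-y_j\rangle\le e_i-e_j+\gamma/100 .$$

Except for the last index, $e_i/\sqrt d\le|g_i|\le1$. These indices split into $O(\ell^2)$ groups on which $e\le e_i<1.1e$ and $G/1.1<|g_i|\le G$, where $e\ge0.99\gamma$ and $G\le1$.

In one group put $\nu_i=g_i/|g_i|$ and $r=e/G\ge0.99\gamma$. For $i<j$,

$$\langle\nu_i,y_i-y_j\rangle\ge r,\qquad\langle\nu_j,y_i-y_j\rangle\le r/6 .$$

Choose $t_i\in[\sqrt d,3\sqrt d]$ so that $v_i=y_i+t_i\nu_i$ lies on the sphere of radius $2\sqrt d$ about a fixed point of $S$. Then

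$$|v_i-v_j|^2\ge4\langle t_i\nu_i-t_j\nu_j,\ y_i-y_j\rangle\ge2r .$$

This sphere has dimension $d-2$, so the group has $O(\gamma^{-(d-2)/2})$ members. ∎

**Lemma 3** *(Descend)* Let $\epsilon\ge\delta^{\kappa+1}$, $z_0\in K_0$ and $\Delta>0$. With $\tilde O(1+\Delta/\epsilon)$ calls, a routine $\mathrm{Descend}(z_0,\Delta)$ returns either a $(\delta,\epsilon)$-solution or a point $z_1\in K_0$ with $F(z_1)\le F(z_0)-\Delta$. In the second case, $z_0$ and $z_1$ lie in a connected subset of $K_0$, called the *trace*, on which $F\le F(z_0)+C_1\epsilon\ell$.

*Proof.* Use the barrier of $K_0$ and put $\mu=\epsilon/C_0$, with $C_0$ a large constant. To *recenter* a point $z$, replace it by $(1-c\mu)z+c\mu o$. The result has depth at least $\delta^{O(1)}$. Recentering raises $F$ by at most $c\mu\sqrt d$ and $\varphi$ by at most $-d\log(1-c\mu)$. For small $c$, it raises $F+\mu\varphi$ by at most $\mu/64$.

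Start by recentering $z_0$. At the current point $z$, put

$$G(y)=F(y)+\mu\langle g,y-z\rangle+\tfrac\mu2|y-z|_z .$$

Let $y$ minimize $G$ over the connected component of $z$ in $\{G\le G(z),\ |\cdot-z|_z\le1/8\}$.

Suppose $|y-z|_z=1/8$. By (S2), with $\gamma_0\le1/8$, the potential $F+\mu\varphi$ changes by at most $\mu(-\frac1{16}+\frac1{64}+\frac1{64})=-\mu/32$. Recenter $y$ and continue.

Otherwise $G$ has no descent direction at $y$, so for all $w$,

$$-F'(y;w-y)\le\mu\big(\langle g,w-y\rangle+\tfrac12|w-y|_z\big). \tag{3}$$

Let $w\in K_0$ and $m=(z+w)/2$. Since $\Omega-m\supseteq(\Omega-z)/2$, we have $\varphi(m)\le\varphi(z)+d\log2$. By (S2) and $\omega(t)\ge\frac34t-1$,

$$\langle\nabla\varphi(z),w-z\rangle+\tfrac34\|w-z\|_z\le2d\log2+2 .$$

Together with (S3) and $\|y-z\|_z\le1/8$, this bounds the bracket in (3) by $C_0$ on $K_0$. Return $y$ and the polytope of all $w\in Z$ for which the bracket is at most $C_0$.

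Initially $\varphi\le C\ell$, and always $\varphi\ge-C$. So $O(\ell+\Delta/\epsilon)$ steps lower $F$ by $\Delta$, and all iterates have $F\le F(z_0)+C\mu\ell$. On each component and each recentering segment, $F$ exceeds its starting value by $O(\mu)$. Their union is the trace. ∎

**Lemma 4** *(Sites)* Let $\delta/2\le\rho\le1$ and $\Omega=\operatorname{int}K_\rho$. There is a known index set $I$ of size $\tilde O(\rho^{-(d-1)/2})$ and two deterministic routines, each using $\tilde O(1)$ calls. The first maps $i\in I$ to a *site* $u_i\in K_{0.6\rho}$. The second maps $z\in K_{\rho/2}$ to an index $i(z)$ with $\|u_{i(z)}-z\|_z\le1/50$.

*Proof.* An index is a pair $(v,s)$. Here $v$ belongs to a $\gamma_0\sqrt\rho$-net of the sphere $\Sigma$ of radius $\sqrt d+2$ about the origin, and $s=(1+\gamma_0)^j-1\le C/\rho$ for an integer $j\ge0$. Put

$$f_i(y)=\varphi(y)+\tfrac s2|y-v|^2 .$$

To compute $u_i$, run the center-of-gravity method. At a center $y$ with $\lambda(y)>\rho/2$, cut using $\lambda$. Any other center lies in $K_{0.6\rho}$, and we cut using $g+s(y-v)$. By (S2), every point of $\Omega$ discarded by such a cut has value at least $f_i(y)+\min_t(\omega(t)-\gamma_0t)\ge f_i(y)-\gamma_0$. If the cut vector vanishes, this holds for all points and we stop.

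Shrink $K_{\rho/2}$ about the minimizer of $f_i$ on it by a factor $c\gamma_0\rho$. On this copy, $f_i$ is within $\gamma_0$ of that minimum. By volume, some point of the copy is discarded within $O(\ell)$ steps. The center $u_i$ with the best estimated value therefore has $f_i(u_i)\le\min_{K_{\rho/2}}f_i+4\gamma_0$.

Given $z$, write its estimated gradient as $g=s_0(v_0-z)$ with $v_0\in\Sigma$ and $0\le s_0\le|g|\le C/\rho$. Choose $i(z)=(v,s)$ with $|v-v_0|\le\gamma_0\sqrt\rho$ and $0\le s_0-s\le\gamma_0(1+s_0)$. Then

$$\nabla f_i(z)=(\nabla\varphi(z)-g)+(s_0-s)(v_0-z)+s(v_0-v).$$

By (S3), the first two terms have dual norm $O(\gamma_0)$. With $t=\|u_i-z\|_z$, (S2) gives

$$4\gamma_0\ge f_i(u_i)-f_i(z)\ge\omega(t)-C\gamma_0t+\tfrac s2|u_i-z|^2-s|v-v_0||u_i-z| .$$

The last two terms sum to at least $-s|v-v_0|^2/2\ge-C\gamma_0^2$. For small $\gamma_0$ this forces $t\le1/50$. ∎

Put $N_i=4|\cdot|_{u_i}$ and define the *cell* $E_i=\{y:N_i(y-u_i)\le1\}$. By (S1),

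$$N_i/8\le\|\cdot\|_y\le N_i/3\quad(y\in E_i),\qquad N_{i(z)}(z-u_{i(z)})\le1/4. \tag{4}$$

## B Proof of Theorem 1

Boundaries of boxes are taken relative to $Z$, and a box is always bisected across a longest side.

The randomized procedures use the following fact. Assign a fixed value to each index, and sample $M=\lceil\sqrt{|I|}\,\rceil$ indices uniformly. The expected number of indices with value strictly below the best sampled value is at most

$$\sum_{j=1}^{|I|}(1-j/|I|)^M\le\sqrt{|I|}=\tilde O(\rho^{-(d-1)/4}). \tag{5}$$

### B.1 Deterministic search for $\epsilon<\delta^{\kappa+1}$

Let $J=O(\ell)$ bisections reduce the diameter to at most $\delta/4$, and put $\gamma=\delta/(4J+4)$. Before round $j=1,\dots,J$ we hold a box $Q$, a polytope $P\supseteq K_0$, and a point $z\in P\cap Q$ such that

$$\operatorname{dist}(z,K_0)<j\gamma,\qquad F(z)<F(w)\quad\text{for all }w\in P\cap\partial Q .$$

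Start with $P=Q=Z$ and $z=o$. In round $j$, run $\mathrm{Section}(S,j\gamma,\gamma)$ on the bisector $S$ of $Q$. Its cuts preserve $z$.

If $P\cap S$ becomes empty, or the returned point has $F(y)>F(z)$, keep $z$. Otherwise $y\notin\partial Q$. If $y$ is a local minimizer on $P$, return it. If not, replace $z$ by a point of $P\cap Q$ near $y$ with smaller value and with distance less than $(j+1)\gamma$ to $K_0$. Keeping a half of $Q$ that contains $z$ restores the invariant.

At the end, return a minimizer of $F$ on $P\cap Q$. It avoids $\partial Q$, so it is a local minimizer on $P$. Every returned point is within $\delta/2$ of $K_0$, so $h\le\delta$ there. By Lemma 2 the cost is $\tilde O(\delta^{-(d-2)/2})$.

### B.2 Randomized search for $\epsilon<\delta^{\kappa+1}$

Local approximations of $K_0$ need not fit together convexly, and their mismatch could create false local minima. Adding the barrier to the distance function prevents this.

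Take $\rho=\delta/2$. Choose $A=O(\ell)$ with $\varphi\ge-A$ on $\Omega$ and $\varphi\le A$ on $K_0$. Put

$$\Psi=\varphi+(4A+10)\operatorname{dist}(\cdot,K_0)/\rho,\qquad\theta=A+3 .$$

Then $\Psi\le\theta-3$ on $K_0$, and $\Psi>\theta+2$ outside $K_{\rho/2}$.

The function $\Psi$ is convex and bounded by $O(\ell)$ on the doubled cell, so it is $O(\ell)$-Lipschitz on $E_i$ in the norm $N_i$. Estimating it on a grid of $O(\ell^d)$ points gives a convex piecewise linear $m_i$ with $|m_i-\Psi|\le1/256$ on $E_i$. Define the polytope

$$C_i=\{y\in E_i\cap Z:\ m_i(y)+N_i(y-u_i)/32\le\theta\}\subseteq K_{\rho/2}.$$

Call $z\in C_i$ *central* if $N_i(z-u_i)\le1/2$.

*Claim 1. If $z\in C_i$ is not central, then $z$ is a central point of $C_{i(z)}$.*

We have $\Psi(z)\le\theta-\frac1{64}+\frac1{256}$. For $j=i(z)$, (4) gives $m_j(z)+N_j(z-u_j)/32\le\Psi(z)+\frac1{256}+\frac1{128}\le\theta$.

*Claim 2. If $z$ is central in $C_i$ and $w\in K_0$, then an initial part of the segment $[z,w]$ lies in $C_i$.*

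If $N_i(w-z)\le1/2$, then $w\in C_i$. Otherwise take $y=(1-s)z+sw$ with $N_i(y-z)=1/2$. Put $\theta'=\theta+\frac1{256}-N_i(z-u_i)/32$, so that $\Psi(z)\le\theta'$ and $\Psi(w)\le\theta'-2$. Convexity, (S2) at $y$, and $\omega(t)\ge t/2-1$ give

$$\Psi(y)\le(1-s)\Psi(z)+s\Psi(w)-s\,\omega(\|w-y\|_y)\le\theta'-s-\tfrac{1-s}2\|y-z\|_y\le\theta'-\tfrac1{32}.$$

The last step uses $\|y-z\|_y\ge1/16$, from (4). Thus $m_i(y)+N_i(y-u_i)/32\le\theta+\frac2{256}-\frac1{32}+\frac1{64}<\theta$, and $y\in C_i$.

Give index $i$ the value $\min_{C_i}F$, or $+\infty$ if $C_i$ is empty. Start from the best of $M$ sampled indices and $i(o)$, whose polytope contains $o$.

At index $i$, take a minimizer $z$ on $C_i$. If it is central, stop. Otherwise move to $i(z)$. By Claim 1, either the value strictly decreases, or $z$ is a central minimizer there and we stop.

At the final pair $(i,z)$, let $P$ be the part of $Z$ satisfying the constraints of $C_i$ that are active at $z$. It agrees with $C_i$ near $z$, and it contains $K_0$ by Claim 2. So $z$ is a local minimizer on $P$ with $h(z)\le\delta$. By (5), the expected cost is $\tilde O(\delta^{-(d-1)/4})$.

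### B.3 Deterministic search for $\epsilon\ge\delta^{\kappa+1}$

Here and in B.4 put $\eta=\max\{\epsilon^{1/(\kappa+1)},C_1\epsilon\ell\}$, and stop as soon as Descend returns a solution. If $\eta>1$, then $\mathrm{Descend}(o,2\sqrt d)$ returns a solution at cost $\tilde O(1)$. So assume $\eta\le1$. Both procedures will cost

$$\tilde O(\eta^{-\kappa}+\eta/\epsilon)=\tilde O(\epsilon^{-\kappa/(\kappa+1)}).$$

Let $J=O(\ell)$ bisections reduce the diameter to at most $\eta$, and put $\beta_j=\eta(1-j/J)$. After $j$ rounds we hold a box $Q$ and a point $z\in K_0\cap Q$ with

$$F\ge F(z)+2\eta\quad\text{on }K_{\beta_j}\cap\partial Q .$$

Start with $Q=Z$ and $z=o$. In the next round, reset $P=Z$ and run $\mathrm{Section}(S,\beta_{j+1},\eta/J)$ on the bisector. If the section becomes empty, keep $z$.

Otherwise we obtain $y\in S$ with $|y-y'|<\beta_j$ and $F\ge F(y)$ on $K_{\beta_{j+1}}\cap S$. If $F(y')\le F(z)$, replace $z$ by $y'$. This point is in $Q$, because the segment $[y,y']$ lies in $K_{\beta_j}$ and has $F\le F(z)+\eta$. In either case we now have $F(z)\le F(y)+\eta$. Replace $z$ by $\mathrm{Descend}(z,3\eta)$, whose trace cannot meet $\partial Q$.

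Keeping a half of $Q$ that contains $z$ restores the invariant. After round $J$, $F$ varies by at most $\eta$ on $Q$. So $\mathrm{Descend}(z,3\eta)$ must return a solution.

### B.4 Randomized search for $\epsilon\ge\delta^{\kappa+1}$

Take $\rho=\eta$. Give index $i$ the value $\min_{E_i\cap Z}F$, or $+\infty$ if this set is empty. Let $y_i$ be a minimizer. Its approximate projection satisfies $|y_i-y_i'|\le\eta$.

Give $i$ a list of $O(1)$ neighbors. The list contains $i(y_i')$. It also contains $i(x)$ for each $x$ in a sufficiently fine constant-size $N_i$-net of $E_i$ with $|x-x'|\le\rho/2$. By (4) and the depth inequality, the interiors of the neighboring cells cover $E_i\cap K_0$.

Let $\theta$ be the best value among $i(o)$ and $M$ sampled indices, attained at $j$. Put $z=\mathrm{Descend}(y_j',3\eta)$, so that $F(z)\le\theta-2\eta$. Call an index *active* if its value is below $\theta$. Explore all indices reachable from $i(z)$ through active neighbors. By (5), this costs $\tilde O(\eta^{-(d-1)/4})$ in expectation.

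Let $U$ be the union of the explored active cells. Let $z^*$ be the best point among $z$ and their points $y_i'$. Then

$$z^*\in U,\qquad F(z^*)\le\theta-2\eta,\qquad F\ge F(z^*)-\eta\ \text{ on }U\cap Z .$$

Suppose $\mathrm{Descend}(z^*,2\eta)$ does not return a solution. Its trace has $F<\theta$. Any point of the trace in $U$ is interior to a neighboring cell, and that cell is therefore active. So the part of the trace in $U$ is relatively open and closed, and the whole trace lies in $U$. This contradicts the decrease by $2\eta$. ∎

## C Proof of Theorem 2

Put $D=d-1$ and $m=D-1$. A *grid graph of size $n$* is a directed acyclic graph with a designated source. Its vertices are placed at integer points of $[0,Cn]^D$, with $O(1)$ at each point, and its arcs have length $O(1)$. Its *depth* is the length of its longest directed path. For $D=2$ we use only the *quadrant graph* on $\{0,\dots,n\}^2$, with arcs $+e_1$ and $+e_2$.

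In the *path problem*, a directed path from the source is hidden. A query asks whether an arc belongs to it, and the goal is to name its last vertex.

### C.1 Two bounds for the path problem

**Lemma 5** Some grid graph of size $n$ and depth $O(n^{D-1})$ requires $\Omega(n^{D-1})$ deterministic queries.

*Proof.* After each query, the adversary extends its path along arcs that were unqueried before that query. It then answers according to the extended path. Earlier answers remain valid, and the endpoint is undetermined as long as a further extension exists.

For $D=2$, mark the row and column of the tail of each queried arc. Move along the current column to the first unmarked row, then along that row to the first unmarked column. This can continue for $\Omega(n)$ queries.

*The graph for $D\ge3$.* Let $n$ be a power of two, $N=n^m$ and $B=2^m\ge4$. Number the points of $\{0,\dots,n-1\}^m$, called *columns*, along a Hilbert curve. Aligned intervals of length $B^j$, called *$j$-blocks*, are then cubes of side $2^j$, and consecutive $j$-blocks share a face.

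Each column has a base vertex, an upward directed path of height $n$ leaving the base, and a separate downward path entering it. For $j\geq1$, consider consecutive $j$-blocks $J,J'$, a height in $[2^j,2^{j+1})$, and a sign vector in $\{\pm1\}^m$. For each such choice add a copy of the grid $J\cup J'$ at that height, with arcs oriented by the signs. It is entered from the upward paths of $J$ and exits to the downward paths of $J'$. The source is the base of column 0.

Every copy leads to later columns, so the graph is acyclic. A directed path crosses each block boundary at most once. The depth is therefore $O(n+\sum_j2^jN/B^j)=O(N)$.

*Reachability.* Charge each query to the column of its tail. Call a column $v$ *light* if, for every $r\ge1$, at most $r/(12B)$ queries are charged to $(v-r,v+r)$. Otherwise call it *heavy*. By the Vitali covering lemma, $q$ queries create at most $H=O(q)$ heavy columns.

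Put $I_0=\{v\}$. Let $J_j$ be the $j$-block containing $I_{j-1}$, and let $I_j$ be the next $j$-block. Both lie in $(v-3B^j,v+3B^j)$. Let $R_j\subseteq I_j$ consist of the columns whose bases are reachable from the base of $v$ along unqueried arcs. We claim that $|R_j|\ge B^j/2$ if $v$ is light and $v+3B^j\le N$.

Choose $x\in J_j$, $y\in I_j$ and a height in $[2^j,2^{j+1})$, independently and uniformly. Go up from $x$, correct the coordinates in order, and go down to $y$. Using a given arc determines $m$ of the independent choices, each with $2^j$ possible values. So each arc is used with probability at most $B^{-j}$.

By lightness, the route meets a queried arc with probability at most $1/(4B)$. By induction, $x\in R_{j-1}$ with probability at least $1/(2B)$. Given this event, the route is free with probability at least $1/2$. This proves the claim.

*The adversary.* Keep the endpoint at the base of a light column $v$. On a query, form the sets $R_j$ before charging it. Then move to a column of some $R_j$ that is light after charging, with $j$ minimal.

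If $j\ge1$, the move advances at most $3B^j$ and passes at least $B^{j-1}/2$ heavy columns. Heavy columns stay heavy, so $v\le6BH$ throughout. The least $j$ with $B^j>2H$ always offers a light column, provided $12BH\le N$. So the adversary survives $cN$ queries. ∎

**Lemma 6** Some grid graph of size $n$ and depth $O(n^{D/2})$ requires $\Omega(n^{D/2}/\log^2n)$ randomized queries.

*Proof.* For $D\ge3$ put $w=\lfloor n^{D/(2m)}\rfloor\le n$ and $L=w^m$. The vertices are $(t,u)\in\{0,\dots,L\}\times\mathbb Z_w^m$, with arcs to $(t+1,u+e)$ for $e\in\{0,1\}^m$. To place them, put $t_1=t$ and

$$x_i=\operatorname{dist}(t_i,2n\mathbb Z),\qquad t_{i+1}=\operatorname{dist}(u_i,w\mathbb Z)+\lfloor wt_i/n\rfloor\quad(i\le m),\qquad x_D=t_{m+1}.$$

All coordinates are $O(n)$ and change by $O(1)$ along arcs. Given $t_{i+1}$, the number $t_i$ lies in an interval of length $O(n)$, so $x_i$ leaves $O(1)$ choices for $(t_i,u_i)$. Thus the placement is $O(1)$-to-one. For $D=2$, take $L=n$ and $w=\infty$, and regard the layers as antidiagonals of the quadrant graph.

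Draw each coordinate of the hidden path $\Gamma$ independently, as follows. Give every dyadic time interval, at $\lceil\log_2L\rceil+1$ scales, an independent uniform label in $[0,1]$. The velocity at a step is the average label of the intervals containing it. The position is the integer part of the cumulative velocity, modulo $w$.

Obtain $\Gamma^j$ by resampling the labels of the intervals that start after step $j$. The pair $(\Gamma,\Gamma^j)$ is exchangeable. The steps $j+1,\dots,j+s$ contain a resampled interval of length at least $s/4$. Given the labels of $\Gamma$, the path $\Gamma^j$ therefore visits any fixed vertex of layer $j+s$ with probability at most

$$p_s=\min\{1,\ C(s^{-1}\log n+w^{-1})\}^m,\qquad\text{and}\qquad G:=\sum_{s=1}^Lp_s=O(\log^2n).$$

Fix the random bits of a $q$-query algorithm so that it succeeds on $\Gamma$ with probability at least $2/3$. With probability at least $1/3-p_{L-j}$, it succeeds on both paths and their endpoints differ. Then both runs query some arc that lies on exactly one of the paths.

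By exchangeability, the run on $\Gamma$ queries an arc of $\Gamma^j\setminus\Gamma$ with probability at least $(1/3-p_{L-j})/2$. Summing over $0\le j<L$ gives $(L/3-G)/2\le qG$. ∎

### C.2 Drawing the graph

**Lemma 7** Take a grid graph of size $n$ and depth $O(L)$, where $L\ge n$. There is a cube $X\subset\mathbb R^D$ of side $\Theta(n)$, with a vertex at $0$ and main diagonal along $e_1$, in which the graph can be drawn. There is also a smooth $\tau\ge0$ on $X$ whose value and first two derivatives are $O(L)$. Every path from the source, preceded by a fixed lead-in, becomes a smooth curve $\Gamma$, and the following hold.

a) $\Gamma$ starts at $-2e_1$ and follows the $x_1$-axis into $X$. After this straight piece it stays at distance at least 10 from $\partial X$. Within distance 1 of the straight piece, $\tau=x_1$.

b) Every point within distance 2 of $\Gamma$ has a unique nearest point on it. If $x\in X$ is within distance 1, and $T$ is the unit tangent at its nearest point, then $|\nabla\tau(x)|\ge1/2$ and $\langle\nabla\tau(x),T\rangle\ge|\nabla\tau(x)|/2$.

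c) Every unit ball meets $O(1)$ arcs, and distinct vertices are more than 2 apart.

*Proof.* For $D=2$, rotate the quadrant graph so that both arcs increase $x_1$. After stretching, draw them as smooth graphs over $x_1$ of slope at most one, horizontal near the vertices. Take $\tau=x_1$.

For $D\ge3$, all the graphs lie in one periodic directed graph with $O(1)$ vertex slots per lattice point. Draw its finite quotient on the torus, giving each vertex a small box. Inside a box, incoming arcs run from distinct points of the left face to the center. Outgoing arcs run from the center to distinct points of the right face. They are smooth graphs over $x_1$ of slope at most one, horizontal near their ends, and they may overlap.

Join the boxes by smooth curves in the required homotopy classes. Since $D\ge3$, general position makes these curves embedded and disjoint. Reserve one slot whose arcs in direction $e_1$ are straight. The lead-in follows such a line and then reaches the source through another spare slot.

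In both cases only finitely many local configurations occur, and a path visits each vertex at most once. A constant rescaling therefore gives unique nearest points and c). Placing the graph near the center of a large enough $X$ gives the geometric part of a).

For $D\ge3$, let $\tau$ equal $x_1$ plus a constant on each box, with constant zero on the straight piece. Choose the other values at vertices proportional to the length of the longest path ending there, with a large constant factor. On a tube around each connecting curve, let $\tau$ be a function of the arclength of the nearest point. Take its derivative to be at least one, and equal to one near the ends. These definitions agree on overlaps and satisfy b). Extend $\tau$ with a smooth cutoff. ∎

### C.3 The hard instance

We hide $\Gamma$ as a low ridge on a paraboloid. Let $b(x)=b_0(\operatorname{dist}(x,\Gamma))$. Here $b_0$ is smooth, equals 1 on $[0,1/2]$ and 0 on $[1,\infty)$, and has negative derivative in between. By Lemma 7b), $\nabla b$ is $\Lambda$-Lipschitz for a constant $\Lambda$.

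On $X\times[-Y,2]$, with $Y=2+\Lambda\max_X|x|^2$, define the *altitude* $a$ and the convex constraint $h$ by

$$a=y+\tfrac\Lambda2|x|^2,\qquad h(x,y)=a-b(x).$$

By Lemma 7c), an oracle call is answered with $O(1)$ arc queries.

Fix a constant $r>0$ such that $x\in X$ and $x_1\le r$ imply $|x|\le1/2$ and $\Lambda|x|^2\le1/2$. Choose smooth functions as follows.

- $\sigma$ is nondecreasing, zero for $a\le1/4$, positive afterwards, and one for $a\ge3/8$.
- $\chi$ is nonincreasing, equals $1/2-a$ for $a\le5/8$, and is constant for $a\ge3/4$.
- $\xi(0)=-1$, $\xi'>0$ on $[0,r)$, and $\xi=1$ on $[r,\infty)$.
- $E:[-Y,1]\to[1/2,1]$ has first two derivatives $O(1)$. It satisfies $E'\ge c$ on $[0,1]$, and $E'(a)\min\{2-a,\ a+Y+1\}\ge c/\log n$ everywhere.

The last choice is possible because the reciprocal of that minimum has integral $O(\log n)$. The objective is

$$F=\sigma(a)\chi(a)\big(1+\tau(x)/L\big)+(1-\sigma(a))\big(2+\xi(x_1)E(a)\big).$$

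It does not depend on $\Gamma$.

**Lemma 8** There is a constant $\delta_0>0$ with the following property. If $z=(x,y)$ has $h(z)\le\delta_0$, and $x$ is farther than 1 from the last vertex of $\Gamma$, then $\langle\nabla F(z),z-w\rangle\ge c/L$ for some feasible $w$.

*Proof.* Let $p$ and $q$ be the derivatives of $F$ in $x$ and $a$, treated as independent variables. Since $\tau=x_1$ wherever $\xi'\ne0$,

$$p=\alpha\nabla\tau,\qquad\alpha=\sigma\chi/L+(1-\sigma)\xi'E,$$

$$q=\sigma'\big(\chi(1+\tau/L)-2-\xi E\big)+\sigma\chi'(1+\tau/L)+(1-\sigma)\xi E'.$$

If $w$ has horizontal position $x+u$ and altitude $a'$, its *gain* is

$$\langle\nabla F(z),z-w\rangle=-\langle p,u\rangle+q\big(a-a'+\tfrac\Lambda2|u|^2\big). \tag{6}$$

*Case 1: $a\le1/4$.* Here $p=\xi'Ee_1$ and $q=\xi E'$. Take $u=-x$. Take $a'=-Y$ if $\xi\ge0$, in which case $|x|\ge c$. Take $a'=1$ otherwise. By the choice of $E$ and $r$, the gain is at least

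$$c(\xi'x_1+|\xi|)/\log n\ge c/\log n\ge c/L.$$

*Case 2: $1/4<a\le1/2$ and $\xi\le-1/2$.* All three terms of $q$ are nonpositive, and $q\le-c$. Take $u=0$ and $a'=b(x)=1$. The gain is at least $c$.

*Case 3: all remaining points.* We first show that $|p|+|q|\ge c/L$. Since $b(x)\ge a-\delta_0>1/5$, the point $x$ is within distance 1 of $\Gamma$, and $|\nabla\tau|\ge1/2$.

- For $a$ in a small constant neighborhood of $1/4$, either $\xi\ge1/2$ and $q\ge c$, or $\xi<1/2$ and $\alpha\ge c$.
- For $|a-1/2|\le1/10$, we have $q\le-1$.
- For all other $a$, we have $|\sigma\chi|\ge c$. The two terms of $\alpha$ never have opposite signs, so $|\alpha|\ge c/L$.

Next, there is a unit vector $v$ with

$$x+tv\in X\ \ (0\le t\le c),\qquad\langle\nabla b,v\rangle\ge0,\qquad-\langle p,v\rangle\ge c_1|p|.$$

If $x$ is at distance at least 1 from $\partial X$, take $v=\pm T$, which is orthogonal to $\nabla b$. Otherwise $x$ is near the straight piece. There take $v=e_1$ if $\alpha\le0$, and $v=-x/|x|$ if $\alpha>0$. In the latter situation $a<1/2$, so $|x|\ge c$ because Case 2 does not apply. We also use that $x_1\ge|x|/\sqrt D$ on $X$.

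It remains to obtain a gain of $c(|p|+|q|)$. If $q\ge0$, take $u=cv$ and $a'=-1$.

If $q<0$, then $a<3/4$. With $a'=b(x+u)$, the gain (6) is at least

$$-\langle p,u\rangle+|q|\big(b(x)-a+\langle\nabla b,u\rangle-\Lambda|u|^2\big). \tag{7}$$

The bracket can be made at least a constant $c_2>0$ with $|u|\le1/2$. Indeed, take $u=0$ if $b(x)\ge4/5$. Otherwise $|\nabla b|\ge c$, and a short constant step toward $\Gamma$ works when $\delta_0$ is small. This gives the required gain if $|p|\le c_2|q|/2$.

If $|p|>c_2|q|/2$, take $u=tv$. Then (7) is at least

$$|p|\big(c_1t-2(\delta_0+\Lambda t^2)/c_2\big).$$

This is at least $c|p|$ when first $t$ and then $\delta_0$ are chosen small. ∎

**Completion of the proof.** Map $X\times[-Y,2]$ affinely onto $Z$. The gain (6) is unchanged. Before this map, $F$ and $h$ have $x$-derivatives $O(n)$ and $y$-derivatives $O(1)$, while the side lengths are $\Theta(n)$ and $\Theta(n^2)$. So both functions become 1-Lipschitz after division by $Cn^2$.

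Suppose that

$$\delta\le c/n^2,\qquad\epsilon\le c/(n^2L).$$

Since $K\subseteq P$, Lemmas 7c) and 8 show that any $(\delta,\epsilon)$-solution identifies the last vertex of $\Gamma$.

Lemmas 5 and 6 both have $L=\Theta(n^{2\kappa})$, for their respective $\kappa$. They require $\Omega(L)$ and $\Omega(L/\log^2n)$ queries. Taking $n^2$ to be a small constant times $\min\{\delta^{-1},\epsilon^{-1/(\kappa+1)}\}$ proves the first two claims.

Finally, the Hessian of $F$ on $Z$ is $O(n^4)$ before normalization. Dividing $F$ by $Cn^4$ instead makes its gradient 1-Lipschitz and changes the second condition to $\epsilon\le c/(n^4L)$. This replaces $\kappa+1$ by $\kappa+2$. ∎
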